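\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\FmuL}{\mathcal{F}_{\mu,L}}
\newcommand{\Qset}{\mathcal{Q}}
\newcommand{\PQ}{P_{\Qset}}
\newcommand{\OC}{\mathcal{O}}
\newcommand{\half}{\tfrac12}
\newcommand{\UPN}{\textbf{UPN}}
\newcommand{\PG}{\textbf{PG}}
\newcommand{\LA}{\textbf{LA}}
\newcommand{\LAN}{\textbf{LAN}}
\newcommand{\none}{\textsf{none}}

\title{An Accelerated First-Order Method Governed by the\\
Pointwise Condition Number of the Hessian}
\author{Claude}
\date{Autonomous unpublished manuscript}

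\begin{document}
\maketitle

\begin{abstract}
The cost of minimizing a $\mu$-strongly convex function with $L$-Lipschitz
gradient is usually expressed through $Q=L/\mu$. For unknown $\mu$ and $L$,
Jensen, J{\o}rgensen, Hansen and Jensen obtained the iteration complexity
$\OC(\sqrt Q\log Q)+\OC(\sqrt Q\log\epsilon^{-1})$, and later work removed the
first term. We show that $Q$ can be replaced, up to logarithms of $Q/K$, by the
largest condition number $K$ that the Hessian has at a single point. One always
has $K\le Q$, and $Q/K$ can be arbitrarily large. With $\Gamma=\log_2(2Q/K)$,
our method needs $\OC(\sqrt K\,\Gamma^2(\Gamma+\log\epsilon^{-1}))$ iterations
to reach relative accuracy $\epsilon$ on any closed convex set. It is
deterministic, it is given none of $\mu$, $L$ and $K$, and the bound is
independent of the dimension. The bound never exceeds the order
$\sqrt Q\log\epsilon^{-1}$ and is optimal up to a power of $\Gamma$. An
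iteration uses one projection and averages $\OC(K^{1/4}\Gamma^{3/2})$ gradients
along a line. When every gradient is counted separately, the gain over
$\sqrt Q$ is still polynomial for $K\le Q^{2/3-\eta}$, $\eta>0$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Variational methods for inverse problems lead to convex programs so large that
only function values, gradients and projections are affordable. If the
objective is $\mu$-strongly convex and has an $L$-Lipschitz gradient,
Nesterov's method \cite{Ne04} solves such a program in
$\OC(\sqrt Q\log\epsilon^{-1})$ iterations, where $Q=L/\mu$, provided that
$\mu$ and $L$ are supplied.

Much work has gone into removing this proviso. The algorithm \UPN{} of Jensen,
J{\o}rgensen, Hansen and Jensen \cite{JJHJ} estimates both parameters, at the
price of an additional $\OC(\sqrt Q\log Q)$ iterations. More recent methods
avoid the additional term \cite{JTZ,LOZ}. Since $\sqrt Q\log\epsilon^{-1}$ is
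also a lower bound \cite{NY}, the order of a bound expressed in $Q$ and
$\epsilon$ alone cannot be improved further.

The number $Q$, however, mixes two effects. One is the ill-conditioning of the
Hessian at a given point. The other is the change in the size of the Hessian
from one point to another, since $L$ and $\mu$ may be attained far apart. Let
$K$ be the supremum of the condition numbers of the individual Hessians. Then
$\sqrt Q=\sqrt K\cdot\sqrt{Q/K}$, and the classical lower bound, which uses
quadratic functions, accounts only for the first factor.

We prove that the second factor can be reduced to a power of its logarithm.
With $\Gamma=\log_2(2Q/K)$ and initial objective gap $\Delta_0$, our algorithm
\LAN{} (Line-Averaged Nesterov) has iteration complexity
\[
  \OC\bigl(\sqrt K\,\Gamma^3\bigr)
  +\OC\bigl(\sqrt K\,\Gamma^2\log(\Delta_0/\epsilon)\bigr).
\]
The function class, the feasible sets and the tolerance are those of
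\cite{JJHJ}. For $K=Q$ this is the best known order, and it is of smaller order
whenever $Q/K\to\infty$. We know of no earlier accelerated bound in terms
of~$K$.

The obstacle is that a bound on $K$ permits sharp peaks of curvature, and the
iterates may run into them. We remove the peaks by averaging the objective
along a \emph{single} line. Averaging controls the curvature in the direction
of the line, and the bound on $K$ transfers this control to all other
directions. One iteration therefore evaluates
$\OC(K^{1/4}\Gamma^{3/2})$ gradients, which can be done in parallel. The total
number of evaluations is of order $K^{3/4}\log(\Delta_0/\epsilon)$ up to powers
of $\Gamma$, so it too depends only polylogarithmically on~$Q$.

Section~\ref{sec:K} defines $K$, and Section~\ref{sec:earlier} reviews earlier
methods. Line averages are studied in Section~\ref{sec:ineq}. The algorithm and
the main theorem follow in Section~\ref{sec:LAN}, and Section~\ref{sec:model}
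gives a family of problems with $K\ll Q$. The longer proofs are in the
appendices.

Our notation is as follows. The norm $\|\cdot\|$ is Euclidean,
$\Qset\subseteq\R^N$ is nonempty, closed and convex, and $\PQ$ is the
projection onto it. We minimize $f$ over $\Qset$ from a point
$x^{(0)}\in\Qset$. The minimizer is $x^\star$, and we put
$f^\star=f(x^\star)$ and $\Delta_0=f(x^{(0)})-f^\star$. A point $x\in\Qset$ is
$\epsilon$-suboptimal if $f(x)-f^\star\le\epsilon$. An \emph{oracle call}
returns $f$ and $\nabla f$ at one point of $\R^N$. In our results, all
constants hidden by $\OC(\cdot)$ are absolute.

\section{The Pointwise Condition Number}\label{sec:K}

For $0<\mu\le L$, the class $\FmuL$ consists of the differentiable functions
$f:\R^N\to\R$ with
\[
  \half\mu\|x-y\|^2\le f(x)-f(y)-\nabla f(y)^T(x-y)\le\half L\|x-y\|^2,
  \qquad x,y\in\R^N .
\]
We assume $f\in\FmuL$ throughout. Its gradient is $L$-Lipschitz, so the Hessian
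exists and is symmetric almost everywhere, with eigenvalues in $[\mu,L]$.

\begin{definition}
The \emph{pointwise condition number} of $f$ is
\[
  K=\operatorname*{ess\,sup}_{x\in\R^N}\
  \frac{\lambda_{\max}(\nabla^2f(x))}{\lambda_{\min}(\nabla^2f(x))}\ \in[1,Q].
\]
\end{definition}

\begin{remark}
Convex functions for which this ratio is bounded appear in the theory of
quasiconformal mappings, as potentials of quasiconformal gradients
\cite{Kovalev,KM}. We do not use results from that theory.
\end{remark}

For a function $F$ we write
\[
  S(F;p,u)=F(p+u)+F(p-u)-2F(p)
\]
for its second difference. If $F$ is convex and differentiable, then
\begin{equation}\label{eq:bregman}
  0\le F(p+u)-F(p)-\nabla F(p)^Tu\le S(F;p,u).
\end{equation}
The number $K$ enters the analysis only through the next lemma, which is an
inequality version of the parallelogram rule for the wave equation.

\begin{lemma}\label{lem:four}
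If $\sqrt K\,\|u\|\le\|v\|$, then $S(f;p,u)\le S(f;p,v)$ for every $p\in\R^N$.
\end{lemma}

\begin{proof}
Almost everywhere, $H=\nabla^2f$ satisfies
$u^THu\le K\lambda_{\min}(H)\|u\|^2\le v^THv$. The inequality
$u^THu\le v^THv$ is linear in $H$. It therefore holds everywhere for the
Hessian of a mollification $\tilde f$ of $f$ with a nonnegative kernel. Put
\[
  \varphi(\sigma,t)=\tilde f\bigl(p-v+\sigma(v+u)+t(v-u)\bigr).
\]
Then $\partial_\sigma\partial_t\varphi
=v^T(\nabla^2\tilde f)v-u^T(\nabla^2\tilde f)u\ge0$. Integration over $[0,1]^2$
gives $\varphi(1,0)+\varphi(0,1)\le\varphi(1,1)+\varphi(0,0)$, that is,
\[
  \tilde f(p+u)+\tilde f(p-u)\le\tilde f(p+v)+\tilde f(p-v).
\]
Now let the radius of the kernel tend to zero.
\end{proof}

\section{Some Earlier First-Order Methods}\label{sec:earlier}

The gradient map is $G_\nu(x)=\nu\bigl(x-\PQ(x-\nu^{-1}\nabla f(x))\bigr)$.
Our starting point is the main theorem of~\cite{JJHJ}.

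\begin{theorem}[\cite{JJHJ}]\label{thm:upn}
Start \UPN{} with estimates $\bar\mu\ge\mu$ and $\bar L\le L$, and stop it when
the norm of the gradient map is at most $\bar\epsilon=\sqrt{\mu\epsilon/2}$.
Then its output is $\epsilon$-suboptimal, and it uses
$\OC(\sqrt Q\log Q)+\OC(\sqrt Q\log\epsilon^{-1})$ iterations.
\end{theorem}

The restarts in \UPN{} go back to Nesterov \cite{Ne13}. For unconstrained
problems, Lan, Ouyang and Zhang \cite{LOZ} reach
$\|\nabla f(x)\|\le\bar\epsilon$ with
$\OC(\sqrt Q\log(\|\nabla f(x^{(0)})\|/\bar\epsilon))$ gradients and no problem
parameters. Jiang, Tang and Zhang \cite{JTZ} obtain the leading term
$\OC(\sqrt Q\log\epsilon^{-1})$ under unknown quadratic growth. Methods that
estimate $\mu$ without restarts are studied in \cite{BCARZ,CLW}. For known
$\mu$ and $L$, even the exact worst-case distance to the solution has been
determined \cite{DT,UTDT}. All of these are bounds in terms of $Q$. The
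corresponding lower bound is classical.

\begin{theorem}[{\cite[\S7.2]{NY}, \cite{Nem95}}]\label{thm:lower}
Let $K\ge2$ and $0<\epsilon/\Delta_0\le1/4$, and let $N$ be large enough. Every
deterministic method needs $\Omega(\sqrt K\log(\Delta_0/\epsilon))$ oracle
calls to reduce the objective gap by the factor $\epsilon/\Delta_0$ on some
strongly convex quadratic function on $\R^N$ with condition number at most $K$.
\end{theorem}

There are several ways to exploit curvature that varies. Adaptive step sizes
follow the local Lipschitz constant \cite{MM}, and multidimensional
backtracking searches for a diagonal preconditioner \cite{KPSH}. Their linear
rates still compare curvatures at different points, as does the notion of
Hessian stability \cite{KSJ}. Randomized smoothing \cite{DBW} is closer to our
method in technique. It applies an accelerated method to an average of
translates of $f$, with many gradients per iteration. That average is taken in
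all $N$ directions, and the resulting iteration bounds depend on~$N$.

\section{Inequalities for Line Averages}\label{sec:ineq}

Fix a vector $d\ne0$ and integers $m\ge\Lambda\ge1$. Put $h=d/(8m)$,
$\beta=\Lambda/m$ and $t_+=\max\{t,0\}$. Define the weights
\[
  w_j=\omega\cosh\bigl(\beta(m-|j|)_+\bigr),\qquad |j|\le2m,
\]
where $\omega>0$ makes their sum equal to one. They decay exponentially down to
the constant floor $\omega$. The \emph{line average} $F$ and its two parts are
\begin{equation}\label{eq:F}
  F(x)=\sum_{|j|\le2m}w_jf(x+jh),\qquad
  F_0(x)=\omega\sum_{|j|\le2m}f(x+jh),\qquad F_1=F-F_0 .
\end{equation}
All three are convex, because $w_j\ge\omega$. The weights are even in $j$, so
Jensen's inequality shows that the \emph{excess} $E=F-f$ is nonnegative.

The part $F_0$ has little mass, and the global constant $L$ is good enough for
it. The curvature of $F_1$ is controlled by the excess, in every direction and
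without reference to~$L$.

\begin{lemma}\label{lem:average}
For all $p,u\in\R^N$,
\begin{gather}
  S(F_0;p,u)\le10\exp(-\Lambda/2)\,L\|u\|^2,\qquad
  S(F_1;p,u)\le L\|u\|^2,\label{eq:crude}\\
  E(p+u)\le2E(p)+S(F;p,u).\label{eq:excess}
\end{gather}
Moreover, if $\xi=\beta+8\Lambda\sqrt K\,\|u\|/\|d\|$ is at most one, then
\begin{equation}\label{eq:key}
  S(F_1;p,u)\le2\xi^2E(p).
\end{equation}
\end{lemma}

\begin{proof}
At least $m$ indices satisfy $|j|\le m/2$, and each of them has
$w_j\ge\omega\cosh(\Lambda/2)$. Hence the mass of $F_0$ is
$(4m+1)\omega\le5/\cosh(\Lambda/2)\le10\exp(-\Lambda/2)$. The mass of $F_1$ is
at most one. Since $S(f;\cdot,u)\le L\|u\|^2$, this proves \eqref{eq:crude}.
Next, $S(E;p,u)\le S(F;p,u)$ by convexity of $f$, and $E(p-u)\ge0$. This proves
\eqref{eq:excess}.

For \eqref{eq:key}, let $r=\lceil\sqrt K\,\|u\|/\|h\|\rceil$ and
$\sigma=\beta r$. Then $\sigma\le\xi\le1$, and so $r\le m$. With the
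nondecreasing function $\psi(t)=\cosh(t_+)-1$, the weights of $F_1$ are
$\tilde w_j=\omega\psi(\beta(m-|j|))\ge0$, $j\in\mathbb Z$. Applying
Lemma~\ref{lem:four} to each term of $F_1$, we get
\[
  S(F_1;p,u)\le S(F_1;p,rh)=\sum_j\gamma_jf(p+jh),\qquad
  \gamma_j=\tilde w_{j+r}+\tilde w_{j-r}-2\tilde w_j .
\]
The $\gamma_j$ are even in $j$, sum to zero, and vanish for $|j|\ge2m$. We
claim that
\begin{equation}\label{eq:gamma}
  \gamma_j\le2(\cosh\sigma-1)\,w_j,\qquad |j|\le2m .
\end{equation}
Let $0\le j\le2m$ and $t=\beta(m-j)$. Since $|j-r|\ge j-r$,
\[
  \gamma_j/\omega\le\psi(t-\sigma)+\psi(t+\sigma)-2\psi(t).
\]
If $t\ge0$, the right side is at most
$\cosh(t-\sigma)+\cosh(t+\sigma)-2\cosh t=2(\cosh\sigma-1)\cosh t$, and
$w_j=\omega\cosh t$. If $t<0$, it equals $\psi(t+\sigma)\le\cosh\sigma-1$, and
$w_j=\omega$. So \eqref{eq:gamma} holds.

Finally, let $B_j=f(p+jh)-f(p)-j\nabla f(p)^Th\ge0$. By symmetry of the
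coefficients, $\sum_j\gamma_jf(p+jh)=\sum_j\gamma_jB_j$ and
$\sum_jw_jB_j=E(p)$. Now \eqref{eq:key} follows from \eqref{eq:gamma} and
$\cosh\sigma-1\le\sigma^2\le\xi^2$.
\end{proof}

Thus, where the excess is $\OC(\delta)$, the function $F_1$ behaves for short
steps like a function with Lipschitz constant
$\OC(K\Lambda^2\delta/\|d\|^2)$, up to an additive error
$\OC(\beta^2\delta)$. Accelerated methods tolerate such errors \cite{DGN}. For
acceleration when the curvature is bounded in terms of function values, see
also \cite{Lobanov}. It remains to find long vectors $d$ along which $f$ varies
little.

\section{Nesterov's Method With Line Averaging}\label{sec:LAN}

We first describe a projected gradient step, then an inner method that works
with a given vector $d$, and finally the outer method that supplies~$d$.

The step \PG{} in Algorithm~\ref{alg:PG} uses standard backtracking. The
estimate $\hat L$ is kept from one call to the next. Its initial value is
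$\|\nabla f(x')-\nabla f(x^{(0)})\|/\|x'-x^{(0)}\|\in[\mu,L]$ for an arbitrary
$x'\ne x^{(0)}$.

\begin{algorithm}[tb]
\DontPrintSemicolon
\KwIn{$x\in\Qset$}
$x^+\leftarrow\PQ(x-\hat L^{-1}\nabla f(x))$\;
\While{$\|\nabla f(x^+)-\nabla f(x)\|>\half\hat L\|x^+-x\|$}{
  $\hat L\leftarrow2\hat L$,\quad $x^+\leftarrow\PQ(x-\hat L^{-1}\nabla f(x))$\;
}
\Return $x^+$ and $g=\hat L\|x^+-x\|=\|G_{\hat L}(x)\|$\;
\caption{\PG}\label{alg:PG}
\end{algorithm}

\begin{lemma}\label{lem:PG}
Over all calls to \PG, the estimate $\hat L$ is doubled at most $\log_2(4Q)$
times. Each output satisfies
\begin{align}
  f(x^+)&\le f(x)-g^2/(8L),\label{eq:drop}\\
  f(v)&\ge f(x^+)-2g\|v-x^+\|+\half\mu\|v-x^+\|^2,\qquad v\in\Qset.
  \label{eq:cone}
\end{align}
\end{lemma}

\begin{proof}
Doubling occurs only if $\hat L<2L$, so $\mu\le\hat L<4L$. The projection
satisfies
\[
  \bigl(\nabla f(x)+\hat L(x^+-x)\bigr)^T(v-x^+)\ge0,\qquad v\in\Qset .
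\]
Taking $v=x$ and using convexity and the exit test, we get
$f(x^+)-f(x)\le\nabla f(x^+)^T(x^+-x)\le-g^2/(2\hat L)$. This gives
\eqref{eq:drop}. The vector $\nabla f(x^+)$ differs from
$\nabla f(x)+\hat L(x^+-x)$ by at most $3g/2$ in norm. Hence
$\nabla f(x^+)^T(v-x^+)\ge-2g\|v-x^+\|$, and strong convexity gives
\eqref{eq:cone}.
\end{proof}

The inner method \LA{} is given in Algorithm~\ref{alg:LA}. We call its input
$(\bar x,d,\delta)$ \emph{admissible} if
\begin{equation}\label{eq:admissible}
  \delta>0,\qquad d\ne0,\qquad \bar x,\ \bar x+d\in\Qset,\qquad
  f(\bar x+d)\le f(\bar x)+\delta .
\end{equation}
It tries to lower $f$ by $\delta$. To do so, it applies to the line average the
form of Nesterov's method due to Auslender and Teboulle \cite{AT}, with a
constant coupling weight as in \cite{AO}. Two tests take the place of knowing
$K$ and $L$. Line~\ref{l:test1} doubles $n$, which stands for a multiple of
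$\sqrt K$. Line~\ref{l:test0} doubles $\Lambda$, which lowers the floor of the
weights.

\begin{algorithm}[tb]
\DontPrintSemicolon
\KwIn{an admissible triple $(\bar x,d,\delta)$}
$c\leftarrow\bar x+d/2$,\quad $n\leftarrow1$,\quad $\Lambda\leftarrow1$\;
\lIf{$f(c)\le f(\bar x)-\delta$}{\Return $c$}
$k\leftarrow n\Lambda$,\quad $m\leftarrow\lceil50\Lambda\sqrt k\,\rceil$,\quad
  $M\leftarrow k^2\delta/(36\|d\|^2)$\label{l:start}\;
$x\leftarrow c$,\quad $z\leftarrow c$,\quad define $F,F_0,F_1$ by \eqref{eq:F}\;
\For{$i=1,\dots,4k$}{
  $y\leftarrow x+(z-x)/k$,\quad
  $z^+\leftarrow\PQ\bigl(z-(k/M)\nabla F(y)\bigr)$\;
  $\theta\leftarrow144\|d\|/\max\{144\|d\|,\|z^+-x\|\}$,\quad
  $x^+\leftarrow x+\theta(z^+-x)/k$\;
  \lIf{$f(x^+)\le f(\bar x)-\delta$}{\Return $x^+$\label{l:success}}
  \For{$(p,u)=(x,y-x)$ \textrm{and then} $(p,u)=(y,x^+-y)$}{
    \lIf{$S(F_1;p,u)>\frac M4\|u\|^2+\frac{\delta}{2k}$}
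      {$n\leftarrow2n$, $\Lambda\leftarrow1$, restart at
       line~\ref{l:start}\label{l:test1}}
    \lIf{$S(F_0;p,u)>\frac M4\|u\|^2$}
      {$\Lambda\leftarrow2\Lambda$, restart at
       line~\ref{l:start}\label{l:test0}}
  }
  \lIf{$\theta<1$ \textrm{or} $F(x^+)>f(\bar x)+\delta$}
    {\Return \none\label{l:none}}
  $x\leftarrow x^+$,\quad $z\leftarrow z^+$\;
}
\Return \none\;
\caption{\LA}\label{alg:LA}
\end{algorithm}

An \emph{iteration} is one pass through the loop over $i$ in \LA, or one trial
point in \PG. Iterations discarded by a restart or by backtracking are counted.
Each iteration makes exactly one projection. An iteration of \LA{} evaluates
$f$ at $4m+1$ points on each of at most five lines, in two parallel batches,
and it needs gradients on only one of these lines.

\begin{lemma}\label{lem:cert}
Let $(\bar x,d,\delta)$ be admissible. If \LA{} returns a point, that point is
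feasible and its value is at most $f(\bar x)-\delta$. If \LA{} returns \none,
then
\begin{equation}\label{eq:none}
  f(v)>f(\bar x)-5\delta\qquad\text{for all }v\in\Qset
  \text{ with }\|v-\bar x\|\le10\|d\| .
\end{equation}
\end{lemma}

\begin{proof}
The proof is in Appendix~\ref{app:cert}.
\end{proof}

\begin{lemma}\label{lem:cost}
Let $(\bar x,d,\delta)$ be admissible, and put $\chi=L\|d\|^2/\delta$. Then
\LA{} returns after
\[
  \OC\Bigl(\sqrt{\min\{K,1+\chi\}}\,\log(2+\chi/K)\Bigr)
\]
iterations, in each of which $m=\OC\bigl(K^{1/4}\log^{3/2}(2+\chi/K)\bigr)$.
\end{lemma}

\begin{proof}
The proof is in Appendix~\ref{app:restart}.
\end{proof}

So \LA{} is a crude ball optimization oracle, cf.\ \cite{CJJ}. Ending a run
once a prescribed decrease is reached is a device familiar from \cite{RG}. We
produce admissible inputs from the following object.

\begin{definition}
A pair $(a,s)$ with $a\in\Qset$ and $s\ge0$ is a \emph{slope certificate} at
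$x\in\Qset$ if $f(x)\le f(a)$ and
\begin{equation}\label{eq:slope}
  f(a)-f(v)\le s\|a-v\|\qquad\text{for all }v\in\Qset\text{ with }f(v)\le f(x).
\end{equation}
\end{definition}

A certificate stays valid when $x$ is replaced by a better feasible point.
Taking $v=x$ shows that $f$ rises with slope at most $s$ from $x$ towards $a$,
and this is the direction in which we average. Taking $v=x^\star$ and using
$\half\mu\|a-x^\star\|^2\le f(a)-f^\star$ gives
\begin{equation}\label{eq:gap}
  f(x)-f^\star\le f(a)-f^\star\le2s^2/\mu .
\end{equation}
Hence $s$ can serve as a stopping measure in the same way as the norm of the
gradient map.

\begin{algorithm}[tb]
\DontPrintSemicolon
\KwIn{$x^{(0)}\in\Qset$, $\bar\epsilon>0$}
$[x,g]\leftarrow\PG(x^{(0)})$,\quad $a\leftarrow x$,\quad $s\leftarrow2g$,\quad
  $\ell\leftarrow-\infty$\label{l:init}\;
\While{$s>\bar\epsilon$}{
  $[x,g]\leftarrow\PG(x)$\;
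  \uIf{$g\le s/4$}{
    $a\leftarrow x$,\quad $s\leftarrow s/2$,\quad
    $\ell\leftarrow-\infty$\label{l:small}\;}
  \uElseIf{$f(x)<\ell$}{
    $a\leftarrow b$,\quad $s\leftarrow s/2$,\quad
    $\ell\leftarrow-\infty$\label{l:cross}\;}
  \Else{
    \lIf{$\ell=-\infty$}{$\delta\leftarrow f(a)-f(x)$\label{l:delta}}
    $d\leftarrow(\delta/s)\,(a-x)/\|a-x\|$\;
    \lIf{$\LA(x,d,\delta)$ \textrm{returns a point} $x^+$}{$x\leftarrow x^+$}
    \lElse{$b\leftarrow x$,\quad $\ell\leftarrow f(x)-5\delta$,\quad
      $\delta\leftarrow\delta/2$\label{l:fail}}
  }
}
\Return $x$\;
\caption{\LAN}\label{alg:LAN}
\end{algorithm}

Algorithm~\ref{alg:LAN} states the full method \LAN. Its main lines have the
following roles.
\begin{description}
\item[\ref{l:small}:] A small gradient map yields a certificate with half the
  slope.
\item[\ref{l:cross}:] So does a descent below the level $\ell$, because all
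  points below that level are far from $b$.
\item[\ref{l:delta}:] Until \LA{} first returns \none, the requested decrease
  at least doubles from call to call.
\item[\ref{l:fail}:] The conclusion \eqref{eq:none} is recorded in $b$ and
  $\ell$, and the requested decrease is halved.
\end{description}

\begin{theorem}\label{thm:main}
Let $f\in\FmuL$ have pointwise condition number $K$, and put $Q=L/\mu$ and
$\Gamma=\log_2(2Q/K)$. Let $0<\epsilon\le\Delta_0$ and
$\bar\epsilon=\sqrt{\mu\epsilon/2}$. Then \LAN{} returns an
$\epsilon$-suboptimal point after
\begin{equation}\label{eq:main}
  \OC\bigl(\sqrt K\,\Gamma^3\bigr)
  +\OC\bigl(\sqrt K\,\Gamma^2\log(\Delta_0/\epsilon)\bigr)
\end{equation}
iterations. Each iteration makes $\OC(K^{1/4}\Gamma^{3/2})$ oracle calls, and
the total number of oracle calls is
\begin{equation}\label{eq:calls}
  \OC\Bigl(K^{3/4}\,\Gamma^{7/2}\bigl(\Gamma+\log(\Delta_0/\epsilon)\bigr)\Bigr).
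\end{equation}
If the test $s\le\bar\epsilon$ is replaced by the gradient map test
$g\le\bar\epsilon$, made after each call to \PG, then the same statements hold
with $\log(Q\Delta_0/\epsilon)$ in place of $\log(\Delta_0/\epsilon)$.
\end{theorem}

\begin{proof}
The proof is in Appendix~\ref{app:complexity}.
\end{proof}

As in Theorem~\ref{thm:upn}, $\mu$ is needed only to translate $\bar\epsilon$
into $\epsilon$. The iterates do not depend on $\bar\epsilon$. A single run
without a stopping test therefore becomes $\epsilon$-suboptimal within
\eqref{eq:main} iterations for every $\epsilon$ at once.

Since $\Gamma^3=\OC(\sqrt{Q/K})$, the bound \eqref{eq:main} is always
$\OC(\sqrt Q\,(1+\log(\Delta_0/\epsilon)))$. Its ratio to that expression tends
to zero as $Q/K\to\infty$. The bound \eqref{eq:calls} gains a power of $Q$ over
the same expression if $K\le Q^{2/3-\eta}$ for a fixed $\eta>0$, but it is
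worse when $K$ is close to $Q$. By alternating oracle calls between \LAN{} and
any method of Section~\ref{sec:earlier}, one obtains the smaller of the two
counts up to a factor of two.

\begin{corollary}
Let $2\le K\le L/\mu$ and $\epsilon\le\Delta_0/4$. Consider the functions in
$\FmuL$, in all dimensions, whose pointwise condition number is at most $K$. On
this class, \eqref{eq:main} is optimal up to a factor $\OC(\Gamma^3)$ among
deterministic methods that call the oracle on a bounded number of lines per
iteration.
\end{corollary}

\begin{proof}
After scaling, the class contains the quadratic functions of
Theorem~\ref{thm:lower}. The values and gradients of a quadratic function on a
line are determined by those at two of its points. On these functions an
iteration can therefore be simulated by $\OC(1)$ oracle calls.
\end{proof}

\section{A Model Problem}\label{sec:model}

Suppose that an object is observed in $J$ experiments $A_ix\approx b_i$, some
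of which may be unreliable. A robust reconstruction minimizes
\begin{equation}\label{eq:model}
  \phi(x)=\sum_{i=1}^J\bigl(\tau^2+\|A_ix-b_i\|^2\bigr)^{q/2}
  +\half\alpha\|x\|^2,\qquad 1<q<2,\quad \alpha,\tau>0 .
\end{equation}
We write $\kappa(A)$ for the ratio of the extreme singular values of $A$.

\begin{lemma}
Let every $A_i$ have full column rank, and let $A_1x=b_1$ be solvable. Then the
function $\phi$ has
\[
  K\le\frac{\max_i\kappa(A_i)^2}{q-1},\qquad
  Q\ge1+\frac{q\,\|A_1\|^2}{\alpha\,\tau^{2-q}} .
\]
\end{lemma}

\begin{proof}
The Hessian of $r\mapsto(\tau^2+\|r\|^2)^{q/2}$ is
\[
  q(\tau^2+\|r\|^2)^{q/2-1}
  \Bigl(I-(2-q)\frac{rr^T}{\tau^2+\|r\|^2}\Bigr),
\]
whose condition number is at most $1/(q-1)$. The condition number of a sum of
positive definite matrices is at most the largest one among the terms. This
gives the bound on $K$. At the solution of $A_1x=b_1$ we have
$\lambda_{\max}(\nabla^2\phi)\ge\alpha+q\tau^{q-2}\|A_1\|^2$, while
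$\nabla^2\phi(x)\to\alpha I$ as $\|x\|\to\infty$. This gives the bound on $Q$.
\end{proof}

The same formula shows that we may take $\mu=\alpha$ and
$L=\alpha+q\tau^{q-2}\sum_i\|A_i\|^2$. Bounds in terms of $\sqrt Q$ thus grow
polynomially in $1/\tau$ and $1/\alpha$, whereas \eqref{eq:main} and
\eqref{eq:calls} grow polylogarithmically.

Here line averaging is also inexpensive. For any objective of the form
$\Phi(Ax)$,
\[
  \nabla F(y)=A^T\sum_jw_j\nabla\Phi(Ay+jAh),
\]
so an iteration needs $\OC(1)$ products with $A$ and $A^T$ whatever the value
of $m$. The number of such products then obeys \eqref{eq:main}. We claim no gain
for the smoothed total variation functional of \cite{JJHJ}, for which large and
small curvatures can occur at the same image.

\section{Conclusion}

The square root in the iteration complexity of smooth strongly convex
minimization is owed to the condition number of the individual Hessians. The
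variation of their size costs at most a polylogarithmic factor, even when no
parameter is known. This is a complexity result: the absolute constants in our
proofs are large, and we report no numerical tests. We have not determined the
best power of $\Gamma$. Nor do we know whether the exponent $3/4$ in the count
of single oracle calls can be lowered to $1/2$.

\appendix

\section{The Certificate of the Inner Method}\label{app:cert}

We prove Lemma~\ref{lem:cert}. By \eqref{eq:admissible} and convexity,
$f(\bar x+td)\le f(\bar x)+t\delta$ for $0\le t\le1$. For $|j|\le2m$, the points
$c+jh$ and $c+2jh$ lie on this segment. The weights are even, so
\begin{equation}\label{eq:center}
  F(c)\le f(\bar x)+\half\delta,\qquad
  \sum_jw_jf(c+2jh)\le f(\bar x)+\half\delta .
\end{equation}
At the start of every iteration of \LA{} we have
\begin{equation}\label{eq:inv}
  x,z\in\Qset,\qquad
  f(\bar x)-\delta<f(x)\le F(x)\le f(\bar x)+\delta,\qquad
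  \|z-x\|\le144\|d\| .
\end{equation}
Indeed, this holds for $x=z=c$. It is preserved because of
lines~\ref{l:success} and~\ref{l:none}, and because $x^+$ lies on the segment
from $x$ to $z^+$. In particular every returned point is feasible, and the
first assertion of the lemma follows.

For the second assertion, suppose that some $v\in\Qset$ has
$\|v-\bar x\|\le10\|d\|$ and $f(v)\le f(\bar x)-5\delta$. We show that no run
started at line~\ref{l:start} returns \none. The algorithm commutes with
scaling the variables and with increasing affine changes of the function
values. We may therefore assume
\[
  f(\bar x)=0,\qquad \delta=1,\qquad \|d\|=1/6,\qquad\text{so that } M=k^2 .
\]

\emph{A comparison point.} We have
$\half(c+v)+jh=\half(c+2jh)+\half v$. Convexity and \eqref{eq:center} give
$F(\half(c+v))\le\frac14-\frac52<-2$, while $F(c)>-1$. Hence some point
$\bar v\in\Qset$ between $c$ and $\half(c+v)$ satisfies
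\[
  F(\bar v)=-2,\qquad \|\bar v-c\|\le\tfrac{21}{4}\|d\|\le1 .
\]
Define $V=F(x)+2+\half\|z-\bar v\|^2$. At the start of the run, $V\le3$.

\emph{One iteration.} Let $T(\cdot)=F(y)+\nabla F(y)^T(\cdot-y)$, so that
$T\le F$, and let $x'=x+(z^+-x)/k$. Since $z^+=\PQ(z-\nabla F(y)/k)$,
\[
  \tfrac1k\bigl(T(z^+)-T(\bar v)\bigr)
  \le\half\bigl(\|z-\bar v\|^2-\|z^+-\bar v\|^2-\|z^+-z\|^2\bigr).
\]
Combine this with $T(x')=(1-\frac1k)T(x)+\frac1kT(z^+)$, $T(x)\le F(x)$,
$T(\bar v)\le-2$ and $F(x)>-1$. The result is
\begin{equation}\label{eq:step}
  T(x')+2+\half\|z^+-\bar v\|^2+\half\|z^+-z\|^2
  \le V-\frac{F(x)+2}{k}\le V-\frac1k .
\end{equation}
Suppose that the iteration reaches line~\ref{l:none}. Then both tests were
passed for the pair $(y,x^+-y)$, and \eqref{eq:bregman} gives
\begin{equation}\label{eq:descent}
  F(x^+)\le T(x^+)+\half k^2\|x^+-y\|^2+\frac1{2k}.
\end{equation}
Assume inductively that $V\le3$ at the start of this iteration and of all
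earlier ones in the run.

\emph{The case $\theta<1$ is impossible.} From $V\le3$ and $F(x)>-1$ we get
$\|z-\bar v\|\le2$, now and earlier. The point $x$ is a convex combination of
these points $z$, so $\|x-\bar v\|\le2$ and $\|z-x\|\le4$. If $\theta<1$, then
$\rho=\|z^+-x\|>24$ and $\theta=24/\rho$. By \eqref{eq:step},
\[
  T(x')\le1-\half(\rho-2)^2-\half(\rho-4)^2\le1-\rho(\rho-6).
\]
Since $x^+=(1-\theta)x+\theta x'$ and $T(x)\le1$, it follows that
$T(x^+)\le1-24(\rho-6)\le-431$. Also $k\|x^+-y\|\le24+4=28$. So
\eqref{eq:descent} gives $f(x^+)\le F(x^+)\le-431+392+\half<-1$, and the
algorithm would already have returned at line~\ref{l:success}.

\emph{The case $\theta=1$.} Here $x^+=x'$ and $k(x^+-y)=z^+-z$. By
\eqref{eq:step} and \eqref{eq:descent}, the value of $V$ at $(x^+,z^+)$ is at
most $V-1/(2k)$. This continues the induction. It also gives $F(x^+)\le1$, so
line~\ref{l:none} does not return \none.

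Finally, if all $4k$ iterations were completed, we would have $V\le1$. Then
$f(x^+)\le F(x^+)\le-1$ in the last one, which again contradicts
line~\ref{l:success}. \qed

\section{Complexity Analysis}\label{app:complexity}

We bound in turn the cost of one call to \LA, the cost of halving $s$, and the
total cost.

\subsection{Restart Complexity}\label{app:restart}

We prove Lemma~\ref{lem:cost}. We first show that line~\ref{l:test1} causes no
restart if $n\ge5000\sqrt K$.

For the first pair $(p,u)$, \eqref{eq:inv} gives $E(x)\le2\delta$ and
$\|y-x\|\le144\|d\|/k$. The second pair is examined only if the first has
passed both tests. In that case \eqref{eq:excess} gives
\[
  E(y)\le4\delta+\half M\|y-x\|^2+\frac{\delta}{2k}
  \le\bigl(4+288+\half\bigr)\delta .
\]
Moreover, $\|x^+-y\|\le\|x^+-x\|+\|y-x\|\le288\|d\|/k$. So every examined pair
has $E(p)\le300\delta$ and $\|u\|\le288\|d\|/k$. Since
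$\beta\le1/(50\sqrt k)$ and $k=n\Lambda$, the number $\xi$ of
Lemma~\ref{lem:average} is at most $1/50+2304\sqrt K/n<1$. By \eqref{eq:key},
\[
  S(F_1;p,u)
  \le1200\,\delta\Bigl(\frac1{2500k}+\frac{64\Lambda^2K\|u\|^2}{\|d\|^2}\Bigr)
  \le\frac{\delta}{2k}+\frac M4\|u\|^2 .
\]
The last step uses $M/4=n^2\Lambda^2\delta/(144\|d\|^2)$ and
$1200\cdot64\cdot144<5000^2$. This proves the claim.

By \eqref{eq:crude}, line~\ref{l:test1} also causes no restart if $L\le M/4$,
which holds for $n\ge12\sqrt\chi$. With $\nu=\min\{K,1+\chi\}$, we therefore
always have
\[
  n\le\bar n:=10^4\sqrt\nu .
\]
Again by \eqref{eq:crude}, line~\ref{l:test0} causes no restart if
$1440\exp(-\Lambda/2)\chi\le n^2$. Since $\chi/\nu\le1+\chi/K$, the values of
$\Lambda$ used with a given $n$ satisfy
\[
  \Lambda\le\max\{1,\,4\ln(1440\chi/n^2)\}
  \le\Lambda_n:=4\ln(2+\chi/K)+8\ln(\bar n/n).
\]
Each pair $(n,\Lambda)$ of powers of two is used at most once, for at most
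$4n\Lambda$ iterations. The number of iterations is thus at most
\[
  8\sum_{n=1,2,4,\ldots\le\bar n}n\Lambda_n
  =\OC\bigl(\bar n\log(2+\chi/K)\bigr).
\]
Finally, $m\le1+50\,n^{1/2}\Lambda_n^{3/2}
=\OC\bigl(\bar n^{1/2}\log^{3/2}(2+\chi/K)\bigr)$, because
$t^{1/2}\ln^{3/2}(1/t)$ is bounded on $(0,1]$. \qed

\subsection{Phase Complexity}

A \emph{phase} consists of the passes through the loop of \LAN{} that begin
with the same value of $s$. The value $f(x)$ never increases. Moreover, by
\eqref{eq:drop},
\begin{equation}\label{eq:mindrop}
  \text{each call to \LA{} directly follows a step \PG{} that lowers $f$ by
  more than }\frac{s^2}{128L}.
\end{equation}

\begin{lemma}\label{lem:valid}
Throughout \LAN, the pair $(a,s)$ is a slope certificate at $x$, and every
input to \LA{} is admissible.
\end{lemma}

\begin{proof}
We argue by induction. Lines~\ref{l:init} and~\ref{l:small} produce
certificates by \eqref{eq:cone}.

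At a call to \LA{} we have $0<\delta\le f(a)-f(x)$. This holds after
line~\ref{l:delta} by \eqref{eq:mindrop}, and later in the phase $\delta$ and
$f(x)$ can only decrease. By \eqref{eq:slope} with $v=x$, we get
$\|d\|=\delta/s\le\|a-x\|$. So $x+d$ lies between $x$ and $a$, and convexity
gives $f(x+d)\le f(x)+s\|d\|=f(x)+\delta$. The input is admissible.

It remains to check line~\ref{l:cross}. Let $\delta_b$ be the decrease requested
in the call that defined $b$, so that $\ell=f(b)-5\delta_b$. Let $v\in\Qset$
have $f(v)\le f(x)<\ell$, and put $D=f(b)-f(v)>5\delta_b$. By convexity, the
feasible point $b+(5\delta_b/D)(v-b)$ has value at most $\ell$. By
\eqref{eq:none}, its distance from $b$ exceeds $10\delta_b/s$. Therefore
$D<\half s\|v-b\|$, and $(b,s/2)$ is a certificate at $x$.
\end{proof}

In a call to \LA{} we have $\chi=L\|d\|^2/\delta=L\delta/s^2$.

\begin{lemma}\label{lem:phase}
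Every call to \LA{} in the phase with slope $s$ satisfies
\[
  1/1280<\chi\le\min\{2Q,\ L\Delta_0/s^2\}.
\]
For each $t>0$, at most $11$ calls of the phase have $\chi\in[t,2t)$.
\end{lemma}

\begin{proof}
The upper bound follows from $\delta\le f(a)-f^\star$, \eqref{eq:gap} and
$f(a)\le f(x^{(0)})$.

Consider the calls up to and including the first one that returns \none. They
have $\delta=f(a)-f(x)>s^2/(128L)$. A call that returns a point lowers $f$ by at
least $\delta$, so $\delta$ at least doubles from one of these calls to the
next. At most one of them has $\chi\in[t,2t)$.

In all later calls $\delta=\delta_b/2$, and $f(x)\ge\ell=f(b)-10\delta$. By
\eqref{eq:mindrop}, this forces $10\delta>s^2/(128L)$. It also shows that at
most ten of these calls share a value of $\delta$. Indeed, a call that returns
\none{} halves $\delta$, while ten calls that return points, together with
\eqref{eq:mindrop}, bring $f(x)$ below~$\ell$.
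\end{proof}

Every pass of a phase, except the last, calls \LA. We sum the bound of
Lemma~\ref{lem:cost} over dyadic intervals of $\chi$, leaving aside the
doublings of $\hat L$ for the moment. The intervals below $K$ contribute a
geometric series, of order $\sqrt K$. There are $\OC(\Gamma)$ intervals between
$K$ and $2Q$, and each contributes $\OC(\sqrt K\,\Gamma)$. Hence a phase uses
\begin{equation}\label{eq:phase}
  \OC\bigl(\sqrt K\,\Gamma^2\bigr)\ \text{iterations in general, and}\quad
  \OC\Bigl(1+\sqrt{L\Delta_0/s^2}\Bigr)\ \text{if } L\Delta_0/s^2\le K .
\end{equation}

\subsection{Total Complexity}

We now prove Theorem~\ref{thm:main}. Each phase is finite and halves $s$, so
the algorithm stops. At that time \eqref{eq:gap} and Lemma~\ref{lem:valid} give
$f(x)-f^\star\le2\bar\epsilon^2/\mu=\epsilon$.

By \eqref{eq:drop}, the initial slope satisfies $s^2=4g^2\le32L\Delta_0$. So
$L\Delta_0/s^2$ is at least $1/32$ in the first phase, and it is multiplied by
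four in each new phase. By \eqref{eq:phase}, the phases with
$L\Delta_0/s^2\le K$ together use $\OC(\sqrt K)$ iterations. The other phases
have $\mu\epsilon/2<s^2<L\Delta_0/K$, so there are at most
\[
  1+\log_4\frac{2Q\Delta_0}{K\epsilon}
  =\OC\bigl(\Gamma+\log(\Delta_0/\epsilon)\bigr)
\]
of them. Each uses $\OC(\sqrt K\,\Gamma^2)$ iterations. The doublings of
$\hat L$ add at most $\log_2(4Q)=1+\Gamma+\log_2K$ iterations. This proves
\eqref{eq:main}. Since $\chi\le2Q$, Lemma~\ref{lem:cost} gives
$m=\OC(K^{1/4}\Gamma^{3/2})$ in every iteration, and \eqref{eq:calls} follows.

Finally, suppose that the gradient map test is used. When it is met,
\eqref{eq:cone} shows that the output $x^+$ of \PG{} has
$f(x^+)-f^\star\le2g^2/\mu\le\epsilon$. By \eqref{eq:drop} and \eqref{eq:gap},
every call to \PG{} inside the loop has $g^2\le16Qs^2$. The test is therefore
met, at the latest, in the first pass with $s\le\bar\epsilon/(4\sqrt Q)$. The
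bounds just proved apply with $\epsilon/(16Q)$ in place of $\epsilon$. \qed

\end{document}
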